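# Sharp Berry-Esseen Exponents for Nonlinear Statistics with Unbounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Chatterjee's Wasserstein bound for a function of independent random variables consists of a variance term and a sum of cubed $L^3$ norms of differences. It is known to hold in the Kolmogorov distance when these norms are replaced by supremum norms. We determine what remains true for $L^p$ norms, $3\le p<\infty$. A Kolmogorov bound holds with the sum raised to the power $p/(p+2)$ if the variance term is conditioned on the sample, and to the power $p/(p+3)$ if it is conditioned on the statistic. Neither exponent can be increased. In particular, Chatterjee's bound is false in the Kolmogorov distance, and under conditioning on the sample the optimal power of the third moments is $3/5$. The exponent $p/(p+2)$ is also valid and optimal for Poisson functionals.

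**Keywords** Central limit theorem, Berry-Esseen bound, nonlinear statistic, Stein's method, Poisson functional.

**AMS 2010 subject classifications** 60F05, 60E15, 60H07.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random elements of a measurable space, and write $X=(X_1,\dots,X_n)$. We study the normal approximation of a statistic
$$W=f(X),\qquad EW=0,\qquad 0<\sigma^2:=\mathrm{Var}(W)<\infty .$$
Take an independent copy $X'$ of $X$. For $A\subseteq[n]$, let $X^A$ be obtained from $X$ by substituting $X_i'$ for $X_i$ whenever $i\in A$. For $j\notin A$, put $\Delta_jf(X^A)=f(X^A)-f(X^{A\cup\{j\}})$, and define
$$T=\frac12\sum_{A\subsetneq[n]}\frac1{\binom n{|A|}(n-|A|)}\sum_{j\notin A}\Delta_jf(X)\,\Delta_jf(X^A).$$

**Definition 1.1.** For $3\le p\le\infty$, the statistic $W$ has *$L^p$ differences* if
$$\Lambda_p:=\frac1{\sigma^3}\sum_{j=1}^n\|\Delta_jf(X)\|_p^3<\infty .$$
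The case $p=\infty$ is the bounded differences property.

Let $Z$ be standard normal, and let $d_W$ and $d_K$ be the Wasserstein and Kolmogorov distances. Chatterjee [1] proved that
$$d_W(\sigma^{-1}W,Z)\le\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}+\tfrac12\Lambda_3. \tag{1}$$
In applications one usually estimates the larger quantity $\mathrm{Var}(E[T|X])$. Dung, Thao and Hieu [6] showed that, for bounded differences, the same estimate controls the Kolmogorov distance:
$$d_K(\sigma^{-1}W,Z)\le2\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}+5\Lambda_\infty. \tag{2}$$

For unbounded differences, the known bounds are of two kinds. One can take the square root of (1), as in [2, Theorem 3.1]. Alternatively, one can add new terms. Lachièze-Rey and Peccati [8] add $\sqrt{\mathrm{Var}(E[T'|X])}$, where $T'$ is defined like $T$ with $|\Delta_jf(X^A)|$ in place of $\Delta_jf(X^A)$. Additional terms also occur in the later bounds on product spaces [5, 13] and for exchangeable pairs [14]. They occur as well in the Kolmogorov versions [9, 15, 16] of the Poisson bound of [12].

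It is natural to ask whether these terms are an artefact of the proofs and, if they are not, what the two terms of (1) alone imply. We answer both questions. For $3\le p<\infty$, Theorem 2.1 gives
$$d_K(\sigma^{-1}W,Z)\le4\sigma^{-2}\sqrt{\mathrm{Var}(E[T|X])}+6p\,\Lambda_p^{p/(p+2)},$$
together with a similar bound involving $E[T|W]$ and the exponent $p/(p+3)$. Theorem 2.2 shows that both exponents are optimal. Thus (1) fails in the Kolmogorov distance, and (2) fails if $\Lambda_\infty$ is replaced by any $\Lambda_p$ with $p<\infty$. When the additional terms of [8] can be estimated, they may of course give a better rate.

The bound with exponent $p/(p+3)$ is a direct adaptation of the argument in [6]. The exponent $p/(p+2)$ needs a new device. We smooth at a random scale, which is built from the differences and whose Dirichlet energy we control by Moser's test function argument [10]. The main counterexample uses a small, rapidly oscillating perturbation, in the spirit of Nash's corrugations [11]. A counterexample to a different Berry-Esseen inequality, which also perturbs a linear statistic near one level, is given in [4, Example 4.1].

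In Section 2 we prove the upper bounds, give the examples that establish their optimality, and then treat Poisson functionals.

## 2. The main results

We use the operators of Malliavin calculus on product spaces; see [5]. For functions $F,G$ of $X$, write $F^j=F(X^{\{j\}})$, $\Delta_jF=F-F^j$ and $E_jF=E[F^j|X]$. Put
$$\mathcal N=\sum_j(I-E_j),\qquad \Gamma(F,G)=\frac12\sum_jE[\Delta_jF\,\Delta_jG\,|X],\qquad \mathcal E(F,G)=E\Gamma(F,G)=E[G\,\mathcal NF].$$
We also need the Markov operators
$$K_j=\int_0^1\prod_{i\ne j}\big(rI+(1-r)E_i\big)\,dr=\Big(I+\sum_{i\ne j}(I-E_i)\Big)^{-1},$$
which act on the variables $X_i$, $i\neq j$. The first lemma restates the covariance formula of [1].

**Lemma 2.1**
Let $V=\mathcal N^{-1}W$. Then $\Delta_jV=K_j\Delta_jW$, $E[T|X]=\Gamma(W,V)$ and $\mathcal E(V,V)\le\sigma^2$. Moreover, $E[WF]=\mathcal E(V,F)$ for every $F\in L^2$.

*Proof*
The operator $\mathcal N$ multiplies a Hoeffding component of order $k$ by $k$. If that component involves $X_j$, then $K_j$ multiplies it by $1/k$. This gives every assertion except the formula for $E[T|X]$. For that formula, expand the product in $K_j$ and use
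$$\int_0^1(1-r)^{|A|}r^{n-1-|A|}dr=\frac1{\binom n{|A|}(n-|A|)}.\qquad\square$$

**Lemma 2.2**
If $\sigma=1$, then, with the convention $\mathrm{sgn}(0)=-1$,
$$d_K(W,Z)\le\sup_{z\in\mathbb R}\big|E[W|W-z|]-E\,\mathrm{sgn}(W-z)\big|.$$

*Proof*
Let $W^*$ have the zero-bias distribution of $W$ [7]. It has a density, and $E[Wg(W)]=Eg'(W^*)$ for Lipschitz $g$. The right-hand side above is therefore $2d_K(W,W^*)$.

Let $\varphi$ be the bounded solution of $\varphi'(w)=w\varphi(w)+\mathbf 1_{\{w\le z\}}-P(Z\le z)$. By [3, Lemma 2.3], the function $w\varphi(w)$ is increasing, with total increase at most $1$. Hence $\varphi'$ has total variation at most $2$, and
$$|P(W\le z)-P(Z\le z)|=|E\varphi'(W)-E\varphi'(W^*)|\le2d_K(W,W^*).\qquad\square$$

The next lemma provides the random smoothing scale.

**Lemma 2.3**
Let $\sigma=1$ and $\Lambda_3<\Lambda<\infty$. There is a positive function $u$ of $X$ such that
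$$Eu=\Lambda,\qquad \sum_jE[|\Delta_jV|^3|X]\le u,\qquad \mathcal E(u^{1/3},u^{1/3})\le\tfrac83\Lambda^{2/3}.$$

*Proof*
Put $h_j=E[|\Delta_jW|^3|X]$ and $u=\Lambda-\Lambda_3+\sum_jK_jh_j$. The first two claims follow from Lemma 2.1 and Jensen's inequality.

The inequality $|y'-y''|^3\le4|y-y'|^3+4|y-y''|^3$ gives $E_jh_j\le8h_j$. Since $\mathcal N=K_j^{-1}-E_j$, we obtain
$$\mathcal NK_jh_j=h_j-K_jE_jh_j\ge-8K_jh_j .$$
Hence $\mathcal Nu\ge-8u$. For $a,b>0$ we have
$$3(a-b)^2\le(a^3-b^3)(b^{-1}-a^{-1}). \tag{3}$$
As $u$ is integrable and $u^{-1/3}$ is bounded, it follows that
$$3\mathcal E(u^{1/3},u^{1/3})\le-\mathcal E(u,u^{-1/3})=-E[u^{-1/3}\mathcal Nu]\le8Eu^{2/3}\le8\Lambda^{2/3}.\qquad\square$$

**Theorem 2.1**
Let $3\le p<\infty$, and suppose that $W$ has $L^p$ differences. Then
$$d_K(\sigma^{-1}W,Z)\le4E\big|1-\sigma^{-2}E[T|X]\big|+6p\,\Lambda_p^{p/(p+2)}, \tag{4}$$
$$d_K(\sigma^{-1}W,Z)\le4E\big|1-\sigma^{-2}E[T|W]\big|+6p\,\Lambda_p^{p/(p+3)}. \tag{5}$$
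Since $ET=\sigma^2$, the two expectations are at most $\sigma^{-2}\sqrt{\mathrm{Var}(E[T|X])}$ and $\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}$, respectively.

*Proof*
We may take $\sigma=1$. Let $\kappa=2$ in the case of (4) and $\kappa=3$ in the case of (5), and let $\eta$ be the expectation in the corresponding bound. Fix $\Lambda>\Lambda_p$ and put $\theta=\Lambda^{p/(p+\kappa)}$. With $u$ as in Lemma 2.3, define
$$\alpha=\theta(u/\Lambda)^{1/3}\ \text{ if }\kappa=2,\qquad \alpha=\theta\ \text{ if }\kappa=3 .$$
In both cases $\|\alpha\|_2\le\theta$ and $\mathcal E(\alpha,\alpha)^{1/2}\le\frac53\theta$. Fix $z\in\mathbb R$, write $\langle t\rangle=\sqrt{1+t^2}$, and set
$$\tau=\frac{W-z}\alpha,\qquad \xi=\frac1{\langle\tau\rangle},\qquad \gamma=\min\Big(2,\frac p{p-\kappa}\Big),\qquad q=E\xi^\gamma .$$

*Step 1: the remainder.* Let
$$\mathcal R=E\Big[\frac\xi\alpha\sum_j|\Delta_jV|(\Delta_jW)^2\Big].$$
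Suppose that $\kappa=2$, and let $h=\sum_jh_j$. Minkowski's inequality gives $\|h\|_{p/3}\le\Lambda$. By Hölder's inequality, applied first conditionally on $X$,
$$\mathcal R\le E\Big[\frac\xi\alpha u^{1/3}h^{2/3}\Big]=\frac{\Lambda^{1/3}}\theta E[\xi h^{2/3}]\le\frac\Lambda\theta\|\xi\|_{p/(p-2)}.$$
If $\kappa=3$, then $\|\Delta_jV\|_p\le\|\Delta_jW\|_p$ gives $\mathcal R\le(\Lambda/\theta)\|\xi\|_{p/(p-3)}$. Since $\xi\le1$, in both cases
$$\mathcal R\le\theta^{\kappa/p}q^{1-\kappa/p}\le\theta+q. \tag{6}$$

*Step 2: an approximate chain rule.* Let $g\in C^1(\mathbb R)$ satisfy, for all $s,t$,
$$|g'(t)|\le1,\qquad |g(t)-tg'(t)|\le b_1,\qquad |g(s)-g(t)-g'(t)(s-t)|\le b_2\frac{(s-t)^2}{\langle t\rangle}.$$
The second condition makes $a\mapsto ag(w/a)$ Lipschitz on $(0,\infty)$ with constant $b_1$. Changing first $W$ to $W^j$ and then $\alpha$ to $\alpha^j$, we get
$$\big|\Delta_j(\alpha g(\tau))-g'(\tau)\Delta_jW\big|\le b_2\frac\xi\alpha(\Delta_jW)^2+b_1|\Delta_j\alpha|.$$
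Multiply by $\frac12|\Delta_jV|$, sum over $j$, and use Lemma 2.1 and the Cauchy-Schwarz inequality. This yields
$$\big|E[W\alpha g(\tau)]-Eg'(\tau)\big|\le\eta+\tfrac53b_1\theta+\tfrac12b_2\mathcal R. \tag{7}$$
When $\kappa=3$, we have used that $g'(\tau)$ is a function of $W$.

*Step 3: a concentration estimate.* Take $g(t)=\int_0^t\langle s\rangle^{-\gamma}ds$. Then
$$|g(t)-tg'(t)|\le|g(t)|\le\frac\gamma{\gamma-1}=\max\Big(2,\frac p\kappa\Big)\le\frac{2p}3 .$$
Also,
$$|g'(s)-g'(t)|\le2|\langle s\rangle^{-1}-\langle t\rangle^{-1}|\le\frac{2|s-t|}{\langle t\rangle}.$$
So (7) holds with $b_1=2p/3$ and $b_2=1$. Since $|E[W\alpha g(\tau)]|\le b_1\theta$, (6) and (7) give $q\le\eta+\frac83b_1\theta+\frac12(\theta+q)$. Therefore
$$q\le2\eta+\big(\tfrac{32}9p+1\big)\theta. \tag{8}$$

*Step 4: conclusion.* Now take $g(t)=\langle t\rangle$. We may choose $b_1=1$. We may also choose $b_2=\frac12$, because $g$ is convex and $\langle s\rangle\le\langle t\rangle+(s^2-t^2)/(2\langle t\rangle)$. Moreover,
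$$0\le\alpha g(\tau)-|W-z|\le\alpha,\qquad |g'(\tau)-\mathrm{sgn}(W-z)|\le\xi^2\le\xi^\gamma .$$
From (6), (7) and (8) we obtain
$$\big|E[W|W-z|]-E\,\mathrm{sgn}(W-z)\big|\le\theta+q+\eta+\tfrac53\theta+\tfrac14(\theta+q)\le\tfrac72\eta+6p\theta .$$
Apply Lemma 2.2 and let $\Lambda\downarrow\Lambda_p$. $\square$

Our second theorem shows that these exponents are exact.

**Theorem 2.2**
Let $3\le p<\infty$. There are constants $c,C>0$ such that each of the following holds for arbitrarily small values of $\delta>0$.

(i) Some statistic $W$ of finitely many independent Rademacher variables satisfies
$$\sigma^{-2}\sqrt{\mathrm{Var}(E[T|X])}+\Lambda_p\le C\delta^{1+2/p},\qquad d_K(\sigma^{-1}W,Z)\ge c\delta .$$

(ii) Some statistic $W$ of finitely many independent Rademacher and normal variables satisfies
$$\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}+\Lambda_p\le C\delta^{1+3/p},\qquad d_K(\sigma^{-1}W,Z)\ge\frac{c\delta}{\log^2(1/\delta)} .$$

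Consequently, neither (4) nor (5) holds with a larger exponent, whatever the constants.

Parts (i) and (ii) are proved in Examples 2.1 and 2.2. Both are first constructed on an auxiliary space.

Let $B,Y$ be standard normal and $x=(x_1,\dots,x_m)$ Rademacher, all independent. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Call $F(B,Y,x)$ *regular* if it is smooth in $(B,Y)$ and all its derivatives grow at most polynomially. Put $\partial_jF=\frac12(F|_{x_j=1}-F|_{x_j=-1})$ and
$$\bar{\mathcal N}=B\partial_B-\partial_B^2+Y\partial_Y-\partial_Y^2+\sum_jx_j\partial_j,$$
$$\bar\Gamma(F,G)=\partial_BF\,\partial_BG+\partial_YF\,\partial_YG+\sum_j\partial_jF\,\partial_jG .$$
Then $E[G\bar{\mathcal N}F]=E\bar\Gamma(F,G)$ and $\partial_j\bar{\mathcal N}=(I+\bar{\mathcal N})\partial_j$. If $F$ is regular and centered, Mehler's formula shows that $\bar{\mathcal N}^{-1}F=\int_0^\infty e^{-t\bar{\mathcal N}}F\,dt$ is regular.

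**Lemma 2.4**
Let $V$ be regular and $F=\bar{\mathcal N}V$. Let $X$ consist of $x$ and two further blocks of $M$ independent variables, all Rademacher or all standard normal. Let $B_M,Y_M$ be the block sums divided by $\sqrt M$, and let $W_M$ be the centered version of $F(B_M,Y_M,x)$. As $M\to\infty$, $W_M$ converges to $F$ in distribution and in second moment, and
$$\big\|E[T|X]-\bar\Gamma(F,V)(B_M,Y_M,x)\big\|_2\to0,\qquad \limsup_{M\to\infty}\sum_j\|\Delta_jW_M\|_p^3\le8\sum_{j=1}^m\|\partial_jF\|_p^3 .$$

*Proof*
Resampling a block variable changes $W_M$ by $O(M^{-1/2})$ in every $L^r$. Together with the classical central limit theorem, this gives all the claims except the one about $T$.

Let $\tilde V=V(B_M,Y_M,x)$. A block variable $X_i$ satisfies $E[(X_i-X_i')^2|X]=1+X_i^2$. By Taylor's formula and the law of large numbers,
$$\mathcal N\tilde V=W_M+O(M^{-1/2}),\qquad \Gamma(W_M,\tilde V)=\bar\Gamma(F,V)(B_M,Y_M,x)+O(M^{-1/2})$$
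in every $L^r$. Put $H=\mathcal N^{-1}W_M-\tilde V$. Then $\mathcal E(H,H)\le\|\mathcal NH\|_2^2\to0$, so $\Gamma(W_M,H)\to0$ in $L^1$. By Lemma 2.1, $\|E[T|X]\|_4\le\sum_j\|\Delta_jW_M\|_8^2=O(1)$. Thus $\Gamma(W_M,H)$ is bounded in $L^4$, and it tends to $0$ in $L^2$. $\square$

**Example 2.1** (Proof of Theorem 2.2 (i)). We add to a linear statistic a wave of amplitude about $\delta$, which has almost no effect on $E[T|X]$. The wave is sensitive to the signs $x_j$ mainly in a strip of width about $\delta$, and there it distorts the distribution.

Let $m$ be a large even integer, and define $\delta$ by $m=4\delta^{-2-1/p}$. Put
$$\varepsilon=\delta^{1/p},\qquad a=\frac{\varepsilon\delta}2,\qquad \ell=\frac12\sum_jx_j,\qquad S=B+2a\ell .$$
Then $ma^2=\varepsilon$ and $ma\delta=2$. We assume that $\varepsilon\le\frac14$.

*The wave.* Fix a smooth $\chi$ with $\mathbf 1_{[-2,2]}\le\chi\le\mathbf 1_{[-3,3]}$. Fix also a smooth odd $\rho\not\equiv0$, supported in $[-1,1]$, with $|\rho|\le\frac18$ and $|\rho'|\le\frac12$. For $l\in\mathbb Z$ and $t\in\mathbb R$, write $s=t+\varepsilon l$ and define
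$$Q_l(t)=1+\int_{s-\varepsilon}^s\chi+(-1)^l\big(\rho(s)+\rho(s-\varepsilon)\big),\qquad J_l(t)=1-\varepsilon^2-\chi(s)-(-1)^l\rho'(s).$$
Differentiation gives
$$Q_l'+J_l-J_{l-1}=0. \tag{9}$$
We always have $\frac34\le Q_l\le\frac32$. If $|s|\le2$, then $|J_l|<\frac34$. If $|s|>2$, then $|J_l|<1$ and $Q_l,Q_{l+1}\ge1$. Hence
$$\beta_l=\arccos\big(J_l/\sqrt{Q_lQ_{l+1}}\big)$$
is smooth, and it equals $\arccos(1-\varepsilon^2)$ when $|s|\ge4$. Define complex functions $\zeta_l$, $l\in\mathbb Z$, by
$$\zeta_0=\sqrt{Q_0},\qquad \zeta_{l+1}=\zeta_l\sqrt{Q_{l+1}/Q_l}\;e^{i\beta_l}.$$
Then $|\zeta_l|^2=Q_l$ and $\mathrm{Re}(\bar\zeta_l\zeta_{l+1})=J_l$. Equation (9) says that $\bar\zeta_l\big(\zeta_l'+\frac12(\zeta_{l+1}-\zeta_{l-1})\big)$ is purely imaginary. So there are smooth real functions $g_l$ such that
$$\zeta_l'+\tfrac12(\zeta_{l+1}-\zeta_{l-1})+ig_l\zeta_l=0. \tag{10}$$
At each $t$, at most $8/\varepsilon+1$ of the $\beta_l$ are not locally constant. For fixed $\delta$, the functions $\zeta_l$, $g_l$ and each of their derivatives are therefore bounded uniformly in $l$ and $t$. Finally,
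$$|\zeta_{l\pm1}-\zeta_l|=\sqrt2\,\varepsilon,\qquad |2\zeta_l-\zeta_{l+1}-\zeta_{l-1}|=2\varepsilon^2\qquad\text{if }|s|\ge5. \tag{11}$$

*The statistic.* From now on $l=\ell$ and $t=B/\delta$, so that $s=S/\delta$. For large $\omega$, put
$$R=\delta\,\mathrm{Re}(e^{i\omega Y}\zeta_\ell),\qquad \tilde R=\omega^{-1}\partial_YR=\delta\,\mathrm{Re}(ie^{i\omega Y}\zeta_\ell),$$
$$V=S+\frac{Yg_\ell}{\omega\delta}+\frac R{\omega^2},\qquad F=\bar{\mathcal N}V. \tag{12}$$
We use $O(\omega^{-1})$ for terms of that order in every $L^r$ when $\delta$ is fixed. We have $F=S+R+F_1$, where $F_1$, $\partial_BF_1$, $\partial_jF_1$ and $\omega^{-1}\partial_YF_1$ are $O(\omega^{-1})$. Also,
$$\partial_BV=1+O(\omega^{-1}),\qquad \partial_jV=a+O(\omega^{-1}),\qquad \partial_YV=\omega^{-1}(g_\ell/\delta+\tilde R).$$
It follows that
$$\bar\Gamma(F,V)=1+\varepsilon+\partial_BR+a\sum_j\partial_jR+\tilde R\,(g_\ell/\delta+\tilde R)+O(\omega^{-1}).$$
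Exactly $m/2+\ell$ of the signs are positive, so
$$\sum_j\partial_j\zeta_\ell=\frac m4(\zeta_{\ell+1}-\zeta_{\ell-1})+\frac\ell2(2\zeta_\ell-\zeta_{\ell+1}-\zeta_{\ell-1}).$$
By (10) and $ma\delta=2$, the leading terms cancel, leaving
$$\bar\Gamma(F,V)=1+\varepsilon+\frac{a\delta\ell}2\,\mathrm{Re}\big[e^{i\omega Y}(2\zeta_\ell-\zeta_{\ell+1}-\zeta_{\ell-1})\big]+\tilde R^2+O(\omega^{-1}). \tag{13}$$
Now $P(|s|\le5\,|\,x)\le4\delta$, $\|2a\ell\|_2=\sqrt\varepsilon$ and $\delta\le\varepsilon^3$. For $\omega$ large enough, (11) and (13) give
$$\|\bar\Gamma(F,V)-1-\varepsilon\|_2\le C\delta\sqrt\varepsilon\,(\sqrt\delta+\varepsilon^2)+C\delta^2\le C\delta\varepsilon^2,$$
$$\sum_j\|\partial_jF\|_p^3\le Cm\big(a+\delta\varepsilon+\delta^{1+1/p}\big)^3\le C\delta\varepsilon^2 .$$
In particular, $EF^2=E\bar\Gamma(F,V)\to1$ as $\delta\to0$. Since $\delta\varepsilon^2=\delta^{1+2/p}$, the first inequality in (i) follows from Lemma 2.4, with Rademacher blocks and $M$ large.

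*The distribution.* As $\omega\to\infty$, $F/\delta$ converges in distribution to $s+\sqrt{Q_\ell}\cos\vartheta$, where $\vartheta$ is uniform on $[0,2\pi]$ and independent of $(B,x)$. Given $x$, the variable $s$ has density $\delta\phi(\delta s-2a\ell)$, and $Q_\ell=1\pm2\rho(s)+O(\varepsilon)$ with sign $(-1)^\ell$.

Fix a smooth, compactly supported $\psi$ with $\psi(w)=w^4$ on $[-3,3]$. Since $\rho$ is odd, for either sign we have
$$\int E\big[\psi(s+\sqrt{1\pm2\rho(s)}\cos\vartheta)-\psi(s+\cos\vartheta)\big]ds=\int\big(\pm6s^2\rho\pm\tfrac32\rho+\tfrac32\rho^2\big)ds=\tfrac32\int\rho^2 .$$
Moreover, $2a\ell\to0$ in probability as $\delta\to0$. Choose $\omega$, and then $M$, large enough in terms of $\delta$. For $W=W_M$ we obtain, as $\delta\to0$,
$$\delta^{-1}E\psi(W/\delta)\to\phi(0)\Big(\int\psi+\tfrac32\int\rho^2\Big),\qquad \delta^{-1}E\psi(\sigma Z/\delta)\to\phi(0)\int\psi .$$
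The two expectations differ by at most $d_K(\sigma^{-1}W,Z)\int|\psi'|$. This proves (i).

**Example 2.2** (Proof of Theorem 2.2 (ii)). We construct a regular $F$ with $EF=0$ and $EF^2=1$ such that, for $V=\bar{\mathcal N}^{-1}F$,
$$E[\bar\Gamma(F,V)|F]=1,\qquad \sum_j\|\partial_jF\|_p^3\le C\delta^{1+3/p},\qquad d_K(F,Z)\ge\frac{c\delta}{\log^2(1/\delta)}. \tag{14}$$
With normal blocks, $(B_M,Y_M,x)$ has exactly the law of $(B,Y,x)$. Lemma 2.4 then gives $\mathrm{Var}(E[T|W_M])\to0$, and (ii) follows.

*Dependence on the signs.* Let $m$ be large and $\delta=m^{-1/2}$. Let $c_0$ be a small absolute constant, to be chosen below; the constants $C$ do not depend on it. Define $y>1$ by $\phi(y)/y=c_0\delta$, so that $y^2\sim2\log(1/\delta)$. On $[0,5]$, the density of $U=y(Y-y)$ lies between two absolute multiples of $c_0\delta$.

Fix smooth nonzero functions $\chi_1,\chi_2$ with values in $[0,\frac14]$, supported in $[1,2]$ and $[3,4]$ respectively. Choose a smooth $\lambda$ with values in $[\delta,1]$, equal to $\delta$ on $[1,2]$, to $\frac12$ on $[3,4]$, and to $1$ outside $[0,5]$. Let $H\in\{0,1,2\}$ be the number of positive signs modulo $3$. Define
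$$F_*=\lambda(U)B+\delta\chi_1(U)H+\delta\chi_2(U)\sum_jx_j .$$
Our $F$ will be $F_*$ plus a function of $(B,Y)$. Therefore
$$d_j:=\partial_jF=\delta\chi_1(U)\,\partial_jH+\delta\chi_2(U),\qquad G_j:=\partial_jV=(I+\bar{\mathcal N})^{-1}d_j$$
are already determined. They do not depend on $(B,x_j)$, and both are bounded by $\delta$. Also $\|d_j\|_p\le C\delta^{1+1/p}$, which gives the second claim in (14).

Let $k_j$ be the number of positive signs other than $x_j$. Then $\partial_jH$ equals $\frac12,\frac12,-1$ according as $k_j\equiv0,1,2 \pmod 3$. Hence $E(\partial_jH)^3\to-\frac14$ as $m\to\infty$, and $\partial_jH$ is a linear combination of $e^{\pm2\pi ik_j/3}$. The semigroup $e^{-t\bar{\mathcal N}}$ reduces the modulus of each of these two products to at most $(\frac12+\frac12e^{-t})^{m-1}$. Integrating against $e^{-t}dt$, we get
$$G_j=\delta\tilde\chi(Y)+O(\delta^3)\ \text{ uniformly},\qquad \tilde\chi=\int_0^\infty e^{-t}e^{-t\bar{\mathcal N}}[\chi_2(U)]\,dt. \tag{15}$$
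Suppose that $U\in[1,2]$ and $y^{-2}\le t\le2y^{-2}$. In Mehler's formula, the argument of $\chi_2$ is then normal, with bounded mean and with variance of order one. Consequently, $\tilde\chi\ge cy^{-2}$ on $\{1\le U\le2\}$.

*The error in the chain rule.* Write $F_*=\lambda B+a_j+x_jd_j$, where $a_j$ does not depend on $(B,x_j)$. With $\phi_\lambda(w)=\lambda^{-1}\phi(w/\lambda)$, put
$$e(w)=\sum_jE\Big[G_jd_j\Big(\phi_\lambda(w-a_j-x_jd_j)-\frac12\int_{-1}^1\phi_\lambda(w-a_j-vd_j)\,dv\Big)\Big].$$
Suppose that $F$ is regular and centered, and that $F=F_*$ on $\{U\ge0\}$. For smooth $\psi$ with compactly supported derivative, the identity $E[F\psi(F)]=E\bar\Gamma(\psi(F),V)$ gives
$$E[\psi'(F)\bar\Gamma(F,V)]-E[F\psi(F)]=\sum_jE\big[G_j\big(\psi'(F)d_j-\partial_j\psi(F)\big)\big]=\int\psi'e. \tag{16}$$

Split $e=e_1+e_2$ according as $U\in[1,2]$ or $U\in[3,4]$. Both parts have integral zero, and
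$$|e_1(w)|\le Cc_0e^{-w^2/(4\delta^2)},\qquad |e_2(w)|\le C\delta^2e^{-w^2}. \tag{17}$$
The first bound holds because $a_j+vd_j\in[0,\delta]$ when $U\in[1,2]$. The second follows from the mean value theorem, the inequality $|\phi_{1/2}'(w-b)|\le Ce^{-w^2+3b^2}$, and the bound $E\exp\{\frac14(\delta\sum_jx_j)^2\}\le C$.

By (15),
$$\Big|\int w^2e_1(w)\,dw\Big|=\frac23\Big|\sum_jE\big[G_jd_j^3\mathbf 1_{\{1\le U\le2\}}\big]\Big|\ge c\delta^3y^{-2}.$$
Let $\hat e(z)=\int_{-\infty}^ze_1$. Then $|\hat e(z)|\le C\delta e^{-z^2/(4\delta^2)}$ and $\int w^2e_1=-2\int z\hat e(z)\,dz$. Splitting the last integral at $|z|=\delta y$ gives
$$\sup_z|\hat e(z)|\ge c\delta y^{-4}. \tag{18}$$

*The target density.* By (17), $\int|v\,e(v)|/\phi(v)\,dv\le C\delta^2$. Define
$$k(w)=\phi(w)\Big(A-\int_0^w\frac{v\,e(v)}{\phi(v)}\,dv\Big),\qquad \pi=k+e,$$
with $A$ chosen so that $\int k=1$. Then $k/\phi=1+O(\delta^2)$ uniformly, and $k'(w)=-w\pi(w)$. If $c_0$ and $\delta$ are small, $\pi$ is therefore a probability density with mean $0$ and variance $1$, and $|\pi-\phi|\le\phi/8$.

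If $F$ has density $\pi$, then $E[F\psi(F)]=\int\psi'k$. Thus (16) becomes $E[\psi'(F)\bar\Gamma(F,V)]=E\psi'(F)$, which is the first claim in (14). The third claim follows from (17) and (18).

*Realizing the density.* Let $\pi_*$ be the density of $F_*$. On $\{0\le U\le5\}$, the conditional density of $F_*$ given $U$ is at most $C\phi/\delta$. Elsewhere it equals $\phi$. So $|\pi_*-\phi|\le Cc_0\phi\le\phi/8$ when $c_0$ is small.

Fix a smooth $\chi_0$ with $\mathbf 1_{(-\infty,0]}\le\chi_0\le\mathbf 1_{(-\infty,1]}$, and put $D=(\pi-\pi_*)/E\chi_0(Y)$. Then $\int D=0$ and $|D|\le\phi/2$. Define $\Theta=\Theta(B,Y)$ by
$$\Phi(\Theta)+\chi_0(Y)\int_{-\infty}^\Theta D=\Phi(B),$$
and set $F=F_*+\Theta-B$. For $Y\ge1$ we have $F=F_*$. For $Y<1$ we have $F_*=B$, and the conditional density of $F$ given $Y$ is $\phi+\chi_0(Y)D$. Hence $F$ has density $\pi$.

It remains to check regularity. The bound $|D|\le\phi/2$ implies $|\Theta-B|\le C/(1+|B|)$, so $\phi(B)/\phi(\Theta)$ is bounded. The functions $D/\phi$ and $\phi(w)^{-1}\int_{-\infty}^wD$ are bounded, and their derivatives grow at most polynomially. Repeated implicit differentiation shows that $\Theta$ is regular. This proves (14) and completes the proof of Theorem 2.2. $\square$

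The preceding examples use variables of very different influence. The next one shows that the failure persists in the classical scaling, under any integrability condition on the differences.

**Example 2.3** (Random rounding). Let $X$ consist of $n$ Rademacher variables, and let $S=n^{-1/2}\sum_jX_j$. Take $2\le\lambda\le n^{1/6}$ and put $\delta=\lambda/\sqrt n$. Independently for each point $x$ of the cube with $|S(x)|<\delta$, choose $R(x)$ at random, with mean zero, so that $S(x)+R(x)\in\{-\delta,\delta\}$. Put $R=0$ elsewhere. We write $\mathbf E$ for the average over these choices. Since $P(|S|\le2\delta)\le C\delta$, we have $\|R\|_2^2\le C\delta^3$.

Let $W=S+R-ER$, $V_R=\mathcal N^{-1}(R-ER)$ and $\mathcal D=n^{-1/2}\sum_j\partial_j$. By Lemma 2.1,
$$E[T|X]=1+\mathcal DR+(I+\mathcal N)^{-1}\mathcal DR+\Gamma(R,V_R).$$
The value $\mathcal DR(x)$ is a linear combination of $R(x)$, with coefficient $S(x)/2$, and the $n$ neighbouring values, with coefficients $\pm1/(2\sqrt n)$. Hence $\mathbf E\|\mathcal DR\|_2^2\le C\delta^3$.

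Each Fourier-Walsh coefficient satisfies $\mathbf E\hat R(A)^2\le C2^{-n}\delta^3$, so
$$\mathbf E\,\mathcal E(V_R,V_R)=\sum_{A\ne\emptyset}\frac{\mathbf E\hat R(A)^2}{|A|}\le\frac{C\delta^3}n .$$
As $\Gamma(R,R)\le4n\delta^2$, we get $\mathbf E\|\Gamma(R,V_R)\|_2^2\le C\delta^5$.

Thus some choice of $R$ gives $\|E[T|X]-1\|_2\le C\delta^{3/2}\le C/\sqrt n$, and in particular $\sigma\to1$. The statistic $W$ avoids an open interval of length $2\delta$ inside $[-3\delta,3\delta]$. Therefore
$$\mathrm{Var}(E[T|X])\le\frac Cn,\qquad \sqrt n\,|\Delta_jW|\le2+4\lambda\mathbf 1_{\{|S|\le2\delta\}},\qquad d_K(\sigma^{-1}W,Z)\ge\frac{c\lambda}{\sqrt n}.$$

Now let $\Psi:[0,\infty)\to[0,\infty)$ be any increasing function, and let $\lambda\to\infty$ so slowly that $\lambda\Psi(5\lambda)=O(\sqrt n)$. Then $E\Psi(\sqrt n|\Delta_jW|)$ stays bounded and (1) gives the Wasserstein rate $n^{-1/2}$, yet $\sqrt n\,d_K(\sigma^{-1}W,Z)\to\infty$.

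For $\Psi(t)=t^p$, this construction gives the lower bound $n^{-p/(2p+2)}$, while (4) gives the upper bound $n^{-p/(2p+4)}$. We do not determine the exact rate within this restricted class.

We finish with the Poisson space. Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mu$. Let $D_xW=W(\Pi+\delta_x)-W(\Pi)$, and let $L$ be the Ornstein-Uhlenbeck generator. For $W\in\mathrm{dom}\,D$ with $EW=0$ and $EW^2=1$, we now write
$$\Gamma_W=\int D_xW\,(-D_xL^{-1}W)\,\mu(dx),\qquad \Lambda_p=\int\|D_xW\|_p^3\,\mu(dx).$$
The bound of [12] gives $d_W(W,Z)\le E|1-\Gamma_W|+\Lambda_3$.

**Theorem 2.3**
For such $W$ and $3\le p<\infty$,
$$d_K(W,Z)\le4E|1-\Gamma_W|+12p\,\Lambda_p^{p/(p+2)}. \tag{19}$$
The exponent is optimal. For arbitrarily small $\delta$, there is such a functional with $\|1-\Gamma_W\|_2+\Lambda_p\le C\delta^{1+2/p}$ and $d_K(W,Z)\ge c\delta$.

*Proof*
Put $V=-L^{-1}W$ and $\mathcal E(F,G)=E\int D_xF\,D_xG\,\mu(dx)$. Then $E[WF]=\mathcal E(V,F)$ for $F\in\mathrm{dom}\,D$, and $\mathcal E(V,V)\le1$. By [9, Section 3], $P_t=e^{tL}$ is a symmetric Markov semigroup and $D_xV=\int_0^\infty e^{-t}P_tD_xW\,dt$.

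We repeat the proof of (4), with $\int\cdot\,d\mu$ in place of $\frac12\sum_jE[\,\cdot\,|X]$. Accordingly, take $2\Lambda_p<\Lambda<\infty$ and
$$h=2\int|D_xW|^3\mu(dx),\qquad u=\Lambda-Eh+\int_0^\infty e^{-t}P_th\,dt .$$
Then $Eu=\Lambda$, $2\int|D_xV|^3d\mu\le u$ and $P_tu\le e^tu$. For $w=u^{1/3}$, the symmetry of $P_t$ and (3) give
$$E[w(w-P_tw)]\le\tfrac13E[w^{-1}(P_tu-u)]\le\tfrac13(e^t-1)\Lambda^{2/3}.$$
Divide by $t$ and let $t\downarrow0$ in the chaos expansion. We find that $w\in\mathrm{dom}\,D$ and $\mathcal E(w,w)\le\frac13\Lambda^{2/3}$. This replaces Lemma 2.3.

The variables $\alpha g(\tau)$ are Lipschitz functions of $(W,\alpha)$, so they belong to $\mathrm{dom}\,D$. Steps 1 to 4 now apply unchanged and give (19).

For optimality, keep the parameters of Example 2.1. Take independent Poisson variables $\Pi_+,\Pi_-$ with mean $m/8$ and $\Pi_1,\Pi_2$ with mean $M$. Set
$$\ell=\Pi_+-\Pi_-,\qquad B=\frac{\Pi_1-M}{\sqrt M},\qquad Y=\frac{\Pi_2-M}{\sqrt M}.$$
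Define $V$ by (12) and put $F=-LV$. By Taylor's formula, as $M\to\infty$, the parts of $-L$ and $\int D_xF\,D_xV\,d\mu$ coming from $\Pi_1,\Pi_2$ converge to the Gaussian parts of $\bar{\mathcal N}$ and $\bar\Gamma$. Their contribution to $\Lambda_p$ is $O(M^{-1/2})$.

In the limit we again have $F=S+R+O(\omega^{-1})$. The term $a\sum_j\partial_jR$ is replaced by $\frac{ma}4(R|_{\ell+1}-R|_{\ell-1})$, so (13) holds without the term containing $a\delta\ell$. Finally, $\|D_\pm F\|_p\le C\delta\varepsilon$ and $\|2a\ell\|_2=\sqrt\varepsilon$, as before. The remaining estimates of Example 2.1 apply without change to $W=F/\|F\|_2$, with $\omega$ and then $M$ large. $\square$
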